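# Agreement Implies Accuracy at a Linear Rate for Continuous Substitutable Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo, Neyman and Waggoner proved that if two Bayesian experts have signals satisfying *rectangle substitutes*, then $\epsilon$-agreement implies $O(\epsilon^{1/3})$-accuracy. Their condition ranges over subsets of the signal sets, so it is sensitive to irrelevant information such as private coin flips. We ask what it implies when the signals include such coins or, more generally, are continuous. We show that $\epsilon$-agreement then implies $100\epsilon$-accuracy. This rate is optimal, it holds for unbounded quantities in every dimension, and it fails without continuity. For Bregman divergences, we show that the rate is linear if and only if the divergence is symmetric up to a constant factor. For KL divergence the optimal rate is $\Theta(\epsilon\log(1/\epsilon))$.

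## 1. Introduction

Suppose that Alice and Bob are forecasting next year's wheat harvest. Alice studies the weather and Bob surveys farmers. After a short conversation their estimates are close, though neither has passed on most of what they know. Can they use the remaining gap as an error bar?

In general they cannot. Aumann [Aum76] and Aaronson [Aar05] explain why honest Bayesians come to agree, but the consensus may be far from the *truth*, the estimate they would form by pooling their information. Frongillo, Neyman and Waggoner [FNW23] found a condition that prevents this, called rectangle substitutes. It says that Alice's signal is worth no more to Bob than to an outsider, even after each signal is known to lie in some subset. Under this condition, a mean squared disagreement of order $\epsilon$ implies a mean squared error of order at most $\epsilon^{1/3}$. That still allows the error to be far larger than the gap.

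The condition has a curious feature. Give each expert a private random number, unrelated to anything else. No belief changes, but the signal sets acquire new subsets, and the condition now speaks about those too. These subsets arise whenever an expert randomizes a message. They are also present in effect whenever signals have a joint density, because the distant digits of a signal can serve as coins. This leads to our question: *what does rectangle substitutes imply for experts who can flip coins?*

We show that it makes the gap a valid error bar. Each expert's root mean squared error is at most five times the root mean squared gap between the two estimates.

### 1.1. Overview of approach and results

We call signals *continuous* if they have no atoms and have a joint density with respect to their marginals. This includes all finite or countable signals accompanied by private coins.

Our first main result, in Section 3, is that **for continuous signals satisfying rectangle substitutes, $\epsilon$-agreement implies $100\epsilon$-accuracy.** The bound holds for any protocol and in any dimension. It even holds conditionally on everything one expert knows. Continuity cannot be dropped: with two signals per expert, the error can be of order $\sqrt\epsilon$.

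The proof in [FNW23] groups beliefs into intervals. We instead apply the substitutes condition to very unlikely rectangles. These keep two of Alice's signals and use Bob's coins to make one of his signals moderately likely, say with probability $\lambda$. The error at that signal then counts with weight $\lambda$. It moves Alice's expectation by only a $\lambda$ fraction of its size, and after squaring this counts with weight $\lambda^2$. Substitutes forces disagreement to make up the difference.

Section 4 treats Bregman divergences. Our second main result is that **the rate is linear exactly when the divergence is approximately symmetric.** In that case it suffices for substitutes to hold up to any constant factor. KL divergence is not approximately symmetric, and our third main result is that **its optimal rate is $\Theta(\epsilon\log(1/\epsilon))$.**

| Divergence | [FNW23], arbitrary signals | This paper, continuous signals |
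|---|---|---|
| Squared distance on $[0,1]$ | $10\epsilon^{1/3}$ | $\Theta(\epsilon)$ |
| Squared distance on $\mathbb R^d$ | not treated | $\Theta(\epsilon)$, uniformly in $d$ |
| KL divergence on $[0,1]$ | $O(\epsilon^{1/3}\log^{2/3}(1/\epsilon))$ | $\Theta(\epsilon\log(1/\epsilon))$ |

Section 5 relates the results to markets and lists open questions.

### 1.2. Related Work

The closest work is [FNW23], also presented in [Ney24, Chapter 8]. We use its model, its definitions, and its reduction from protocols to single rectangles. We know of no published improvement on its rates, for continuous signals or otherwise.

Linear bounds were known under a stronger premise, namely that each expert nearly agrees with an outsider who sees only the transcript. See [FNW23, Appendix D] and, for conditionally independent signals, Kong and Schoenebeck [KS23]. Experts who share much of their information can agree closely with each other while both are far from the outsider, so those bounds do not give ours.

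Collina et al. [CGG+26] prove aggregation guarantees for particular protocols under a more permissive weak learning condition. Bedaywi et al. [BEHR26] design short protocols under a weaker assumption still. Our subject is instead the relation between disagreement and error at any moment of any protocol. Ostrovsky [Ost12] studies when market prices aggregate information exactly in the limit.

The idea that atomless information can replace randomization comes from the purification of mixed strategies [DWW51, MW85]. Approximate symmetry of Bregman divergences is studied in [Kin19].

## 2. Preliminaries

### 2.1. Information Structures

An *information structure* consists of jointly distributed random variables $\sigma$, $\tau$ and $Y$. Alice sees $\sigma$ and Bob sees $\tau$, and both signals lie in standard Borel spaces. We take $Y\in[0,1]$, except that for squared distance we allow any $Y\in\mathbb R^d$ with $\mathbb E|Y|^2<\infty$.

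We write $\mu_{\sigma\tau}=\mathbb E[Y\mid\sigma,\tau]$, $\mu_\sigma=\mathbb E[Y\mid\sigma]$ and $\mu_\tau=\mathbb E[Y\mid\tau]$. For a measurable rectangle $S\times T$ of positive probability, let

$$\mu_{\sigma T}=\mathbb E[Y\mid\sigma,\tau\in T],\qquad \mu_{S\tau}=\mathbb E[Y\mid\sigma\in S,\tau],\qquad \mu_{ST}=\mathbb E[Y\mid\sigma\in S,\tau\in T].$$

**Definition 2.1.** An information structure is *continuous* if the laws of $\sigma$ and $\tau$ have no atoms, and their joint law has a density $p(\sigma,\tau)$ with respect to the product of these two laws.

Conditioning on a rectangle of positive probability preserves continuity. To *add coins* is to replace $\sigma,\tau$ by $(\sigma,U),(\tau,V)$, where $U,V$ are uniform on $[0,1]$ and independent of each other and of everything else. Adding coins to countable signals gives a continuous structure.

### 2.2. Agreement Protocols and Accuracy

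In a *protocol*, the experts exchange messages from a countable alphabet and stop after finitely many turns. Each message is a function of the sender's signal, including any coins, and of the earlier messages. The transcripts therefore partition the signal pairs into countably many rectangles. On the rectangle $S\times T$, Alice's expectation is $\mu_{\sigma T}$ and Bob's is $\mu_{S\tau}$.

Let $G$ be continuous and strictly convex on $[0,1]$, and differentiable on $(0,1)$. Its *Bregman* and *Jensen–Bregman* divergences are

$$D(x\|z)=G(x)-G(z)-(x-z)G'(z),\qquad J(x,z)=\frac{G(x)+G(z)}2-G\Big(\frac{x+z}2\Big).$$

At an endpoint we use the one-sided derivative, which may be infinite, and we set $D(z\|z)=0$. Squared distance is the case $G(x)=|x|^2$, where $D(x\|z)=|x-z|^2$ and $J(x,z)=\frac14|x-z|^2$.

The quantity $\mathbb E\,D(Z\|w)$ is minimized at $w=\mathbb EZ$, where it equals $\mathbb EG(Z)-G(\mathbb EZ)$ [BMDG05]. In particular, for $m=(x+z)/2$ and every $w$,

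$$2J(x,z)=D(x\|m)+D(z\|m)\le D(x\|w)+D(z\|w).\tag{1}$$

**Definition 2.2** ([FNW23]). Experts with expectations $a$ and $b$ *$\epsilon$-agree* if $\mathbb EJ(a,b)\le\epsilon$. Alice is *$\epsilon$-accurate* if $\mathbb ED(\mu_{\sigma\tau}\|a)\le\epsilon$, and similarly for Bob.

### 2.3. Informational Substitutes

**Definition 2.3** ([FNW23]). An information structure satisfies *rectangle substitutes* with respect to $G$ if, on every rectangle of positive probability,

$$\mathbb E[D(\mu_{\sigma\tau}\|\mu_{S\tau})\mid S,T]\le\mathbb E[D(\mu_{\sigma T}\|\mu_{ST})\mid S,T].\tag{2}$$

Writing each side as a difference of expected values of $G$ shows that (2) is symmetric between the experts. We say that rectangle substitutes holds *up to a factor $\gamma\ge1$* if (2), and its counterpart with the experts exchanged, hold after multiplying the right side by $\gamma$.

Continuous examples are plentiful. A positive density on $\mathbb R^2$ is *affiliated* if $p(\sigma,\tau)p(\sigma',\tau')\ge p(\sigma,\tau')p(\sigma',\tau)$ whenever $\sigma>\sigma'$ and $\tau>\tau'$ [MW82].

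**Proposition 2.4.** In (i)–(iii), the divergence is squared distance on $\mathbb R$.

1. (i) Affiliated signals with $\mu_{\sigma\tau}=f(\sigma)+g(\tau)$, for increasing $f$ and $g$, satisfy rectangle substitutes. An example is a Gaussian $Y$ observed twice with independent Gaussian noise.
2. (ii) Affiliated signals for which both partial derivatives of $\mu_{\sigma\tau}$ lie in $[\ell,L]\subset(0,\infty)$ satisfy it up to the factor $(L/\ell)^2$.
3. (iii) For any finite signal sets of size at least two, a nonempty open set of pairs (prior on signals, matrix $\mu_{\sigma\tau}$) satisfies it after coins are added.
4. (iv) Signals that are independent given $Y\in\{0,1\}$ satisfy it for KL divergence.

The proof is in Appendix A. We will also use the structure in which *Alice knows $Y$*, given by $\sigma=(Y,U)$ and $\tau=V$. It is continuous, and it satisfies (2) with equality for every $G$.

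## 3. Results for Squared Distance

### 3.1. Agreement Implies Accuracy at a Linear Rate

**Theorem 3.1.** Consider a continuous information structure that satisfies rectangle substitutes for squared distance on $\mathbb R^d$. If Alice and Bob $\epsilon$-agree at the end of a protocol, then both are $100\epsilon$-accurate.

When Alice knows $Y$ and nothing has been said, Bob's error is exactly $4\,\mathbb EJ(\mu_\sigma,\mu_\tau)$. So only the constant can be improved.

The theorem reduces to a statement about the experts' initial expectations.

**Lemma 3.2.** For an information structure as in Theorem 3.1, almost surely

$$\mathbb E\big[|\mu_{\sigma\tau}-\mu_\tau|^2\,\big|\,\tau\big]\le25\,\mathbb E\big[|\mu_\sigma-\mu_\tau|^2\,\big|\,\tau\big].$$

*Proof of Theorem 3.1.* Conditioned on the final rectangle $S\times T$, the structure is still continuous and still satisfies rectangle substitutes. Applying Lemma 3.2 to each rectangle and averaging gives

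$$\mathbb E|\mu_{\sigma\tau}-\mu_{S\tau}|^2\le25\,\mathbb E|\mu_{\sigma T}-\mu_{S\tau}|^2\le100\epsilon.$$

The argument for Alice is symmetric. ∎

To prove the lemma, we compare two signals that Alice might hold. Given $\tau$, let $\sigma'$ be an independent copy of $\sigma$. For the rest of the paper we write

$$y=\mu_{\sigma\tau},\qquad y'=\mu_{\sigma'\tau},\qquad a=\mu_\sigma,\qquad a'=\mu_{\sigma'},\qquad b=\mu_\tau.$$

The densities $p=p(\sigma,\tau)$ and $p'=p(\sigma',\tau)$ are almost surely positive. For $\kappa>0$, set

$$\lambda=\frac{\kappa p}{1+\kappa p},\qquad\lambda'=\frac{\kappa p'}{1+\kappa p'},\qquad a_\kappa=a+\lambda(y-a),\qquad a'_\kappa=a'+\lambda'(y'-a').$$

Thus $a_\kappa$ and $a'_\kappa$ are Alice's two possible expectations after extra weight $\kappa$ is placed on Bob's actual signal. By choosing $\kappa$, we can give $\max(\lambda,\lambda')$ any value in $(0,1)$.

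The following claim is our only use of substitutes and of continuity. We state it for every divergence, since Section 4 needs it too.

**Claim 3.3.** Suppose that a continuous structure satisfies rectangle substitutes with respect to $G$ up to a factor $\gamma$. Then almost surely, for all $\kappa>0$,

$$\lambda\,D(y\|y')\le\gamma\,D(a_\kappa\|a'_\kappa)\qquad\text{and}\qquad\lambda'\,D(y'\|y)\le\gamma\,D(a'_\kappa\|a_\kappa).$$

Appendix B contains the proof, and the idea is as follows. With coins, a rectangle can keep each signal with any desired probability, so (2) survives any reweighting of the prior by a product $s(\sigma)t(\tau)$. Let $t$ place extra weight on $\tau$. Let $s$ keep only $\sigma$ and $\sigma'$, with $\sigma'$ overwhelmingly more likely. Bob and the outsider then both forecast as if Alice holds $\sigma'$. When she holds $\sigma$, the outsider loses $D(a_\kappa\|a'_\kappa)$, while Bob loses $D(y\|y')$ with probability at least $\lambda$.

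*Proof of Lemma 3.2.* Put $u=y-a$, $u'=y'-a'$, $v=a-a'$ and $\Delta=y-y'=v+u-u'$. Let $M=\max(|v|,|u|,|u'|)$. We first show that almost surely

$$|\Delta|^2\le4|v|M.\tag{3}$$

We may assume that $M>0$. By symmetry we may also assume that $p\ge p'$, so that $\lambda'\le\lambda$. Claim 3.3 and convexity of the norm give, for every $\lambda\in(0,1)$,

$$\sqrt\lambda\,|\Delta|\le|v+\lambda u-\lambda'u'|\le\max\big\{|v+\lambda u|,\ |v+\lambda(u-u')|\big\}.$$

If the first term is the maximum, then $|\Delta|\le|v|/\sqrt\lambda+\sqrt\lambda M$. The second term equals $|(1-\lambda)v+\lambda\Delta|$. If it is the maximum, then $(\sqrt\lambda-\lambda)|\Delta|\le(1-\lambda)|v|$, that is, $|\Delta|\le|v|/\sqrt\lambda+|v|$. In either case,

$$|\Delta|\le|v|/\sqrt\lambda+\max\big(\sqrt\lambda M,|v|\big).$$

Letting $\lambda\to|v|/M$ proves (3).

Now condition on $\tau$, and let $e^2=\mathbb E|y-b|^2$ and $\delta^2=\mathbb E|a-b|^2$. The signals $\sigma,\sigma'$ are independent and identically distributed, and $\mathbb Ey=b$. Hence $\mathbb E|\Delta|^2=2e^2$ and $\mathbb E|v|^2\le2\delta^2$. Also $\mathbb E|u|^2=\mathbb E|u'|^2\le(e+\delta)^2$, so $\mathbb EM^2\le2\delta^2+2(e+\delta)^2$. Taking expectations in (3) and using Cauchy–Schwarz,

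$$e^2\le4\delta\sqrt{\delta^2+(e+\delta)^2}.$$

If $e>5\delta$, the right side is at most $\frac{4\sqrt{37}}{25}e^2<e^2$, a contradiction. ∎

It follows that disagreement and error are the same quantity up to a constant. Disagreement can therefore never grow by more than a constant factor, which sharpens [FNW23, Corollary 3.6] for continuous signals.

**Corollary 3.4.** In the setting of Theorem 3.1, let $\epsilon_t$ be one quarter of the mean squared gap between the experts after $t$ messages. The larger of their two mean squared errors at that time lies in $[\epsilon_t,100\epsilon_t]$. Moreover, $\epsilon_{t'}\le100\epsilon_t$ for all $t'\ge t$.

*Proof.* The upper bound is Theorem 3.1. The lower bound follows from $|x-z|^2\le2|x-y|^2+2|z-y|^2$. Further messages cannot increase either expert's mean squared error, which gives the last statement. ∎

### 3.2. Continuity Is Needed

**Proposition 3.5.** For arbitrarily small $\epsilon$, there is a structure with binary signals and $Y\in[0,1]$ that satisfies rectangle substitutes, in which the experts $\epsilon$-agree and Bob's error is $\Omega(\sqrt\epsilon)$.

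*Proof.* Let $0<x\le\frac12$ and $q=x^2/8$. Give the signal pairs $(0,0),(0,1),(1,1)$ masses $1,q,1$ and values $Y=0,1,x$, respectively. We omit the normalizing factor $1/(2+q)$ from all expectations.

Bob's error is $\frac q{1+q}(1-x)^2$, which lies in $[q/5,q]$. The variance of $\mu_\sigma$ is

$$\frac{1+q}{2+q}\Big(x-\frac q{1+q}\Big)^2\ge\frac{x^2}8=q.$$

So (2) holds on the full rectangle. Every other rectangle has a side with one element, and there (2) is an equality. The three signal pairs contribute at most $q^2$, $qx^2$ and $q^2$ to $\mathbb E(\mu_\sigma-\mu_\tau)^2$, for a total of at most $10q^2$. ∎

Coins expose a failure of substitutes in this example. Let $T$ keep $\tau=1$ always, and keep $\tau=0$ with probability $q(1-x)/x$. Then $\mu_{\sigma T}=x$ for both of Alice's signals. The right side of (2) vanishes, while the left side does not.

## 4. Results for Other Divergence Measures

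### 4.1. Approximate Symmetry

**Definition 4.1.** The divergence $D$ is *approximately symmetric* if there is a $K\ge1$ such that $D(x\|z)\le K\,D(z\|x)$ for all $x,z\in(0,1)$.

This holds when $G''$ lies between two positive constants, and when $G(x)=x^r$ with $r>1$ [Kin19].

**Theorem 4.2.** The following are equivalent.

1. (i) $D$ is approximately symmetric.
2. (ii) For every $\gamma\ge1$ there is a $C$ with the following property. On every continuous structure satisfying rectangle substitutes with respect to $G$ up to a factor $\gamma$, experts who $\epsilon$-agree at the end of a protocol are $C\epsilon$-accurate.
3. (iii) Such a $C$ exists for $\gamma=1$.

We need two elementary properties. Facts of this kind are familiar from the theory of the Monge–Ampère equation [FM04], and we include a proof for completeness.

**Lemma 4.3.** Suppose that Definition 4.1 holds, and let $Q=K2^{K+1}$. For all $x,z,w,\lambda\in[0,1]$,

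$$D(x+\lambda(z-x)\,\|\,x)\le\lambda^{1+1/K}D(z\|x),\tag{4}$$

$$D(x\|z)\le2Q\,J(x,z)\le Q\big(D(x\|w)+D(z\|w)\big).\tag{5}$$

*Proof of Theorem 4.2, assuming Lemma 4.3.* Suppose (i). As in Section 3, it suffices to bound Bob's initial error. Let $B=\gamma KQ^3$ and $\eta=(4B)^{-K}$, and choose $\kappa$ with $\max(\lambda,\lambda')=\eta$. By (5), then (4), then (5) again,

$$\begin{aligned}D(a_\kappa\|b)&\le Q\big(D(a_\kappa\|a)+D(b\|a)\big)\\&\le Q\big(\eta^{1+1/K}D(y\|a)+K\,D(a\|b)\big)\\&\le Q^2\big(\eta^{1+1/K}D(y\|b)+2D(a\|b)\big).\end{aligned}$$

The same holds with primes. Take the inequality of Claim 3.3 whose coefficient is $\eta$, and bound its right side by (5) with $w=b$. Reversing the divergence on the left costs at most a factor $K$, so

$$\eta\,D(y\|y')\le B\Big(\eta^{1+1/K}\big(D(y\|b)+D(y'\|b)\big)+2D(a\|b)+2D(a'\|b)\Big).$$

Let $E=\mathbb ED(y\|b)$, which is finite. Since $b=\mathbb E[y\mid\tau,\sigma']$, we have $\mathbb ED(y\|y')\ge E$. Taking expectations and using (5),

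$$\eta E\le2B\eta^{1+1/K}E+4B\,\mathbb ED(a\|b)\le\tfrac12\eta E+8BQ\,\mathbb EJ(a,b).$$

This proves (ii) with $C=4Q(4B)^{K+1}$. Clearly (ii) implies (iii).

Now suppose (iii), and fix $x,z\in(0,1)$. For small $q>0$, let $Y=x$ with probability $q$, and let $Y=z_q:=z-\frac q{1-q}(x-z)$ otherwise. Then $\mathbb EY=z$. If Alice knows $Y$ and nothing is said, (iii) gives

$$q\,D(x\|z)\le C\big(q\,J(x,z)+J(z_q,z)\big).$$

By (1) and differentiability at $z$, we have $J(z_q,z)\le\frac12D(z_q\|z)=o(q)$. Dividing by $q$, letting $q\to0$, and using (1) again gives $D(x\|z)\le C\,J(x,z)\le\frac C2D(z\|x)$. ∎

*Proof of Lemma 4.3.* The function $D(\frac12\|z)\le K\,D(z\|\frac12)$ is bounded in $z$, so $G'$ is bounded. Thus $G$ is continuously differentiable on $[0,1]$, and approximate symmetry extends to the endpoints.

For $x\ne z$, let $x_\lambda=x+\lambda(z-x)$ and $\phi(\lambda)=D(x_\lambda\|x)$. Then $\lambda\phi'(\lambda)=D(x_\lambda\|x)+D(x\|x_\lambda)$, which lies between $(1+1/K)\phi(\lambda)$ and $(1+K)\phi(\lambda)$. Integrating $\phi'/\phi$ from $\lambda$ to $1$ gives

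$$\lambda^{1+K}\phi(1)\le\phi(\lambda)\le\lambda^{1+1/K}\phi(1).$$

The upper bound is (4). For $m=(x+z)/2$, the lower bound with $x$ and $z$ exchanged gives $D(x\|z)\le2^{K+1}D(m\|z)\le Q\,D(z\|m)$. Now (5) follows from (1). ∎

**Remark 4.4.** The proof that (i) implies (ii) also applies to squared distance on $\mathbb R^d$, with $K=1$. So Theorem 3.1 degrades gradually: substitutes up to a factor $\gamma$ gives $O(\gamma^2\epsilon)$-accuracy.

### 4.2. KL Divergence

Now let $G(x)=x\ln x+(1-x)\ln(1-x)$, so that $D$ is KL divergence and $J$ is Jensen–Shannon divergence. Theorem 4.2 rules out a linear rate, but only a logarithm is lost.

**Theorem 4.5.** Consider a continuous structure that satisfies rectangle substitutes for KL divergence, and let $0<\epsilon\le\frac12$. If the experts $\epsilon$-agree at the end of a protocol, then they are $O(\epsilon\log(1/\epsilon))$-accurate. This bound is optimal up to a constant factor.

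The main step shows that experts who agree with each other also agree, in the same sense, with someone who knows both signals.

**Lemma 4.6.** There is an absolute constant $C$ such that every structure as in Theorem 4.5 satisfies $\mathbb EJ(y,b)\le C\,\mathbb EJ(a,b)$.

We record some estimates. Topsøe's inequality [Top00] states that $\Lambda/4\le J(x,z)\le\frac{\ln2}2\Lambda$, where $\Lambda=\frac{(x-z)^2}{x+z}+\frac{(x-z)^2}{2-x-z}$. For $z\le\frac12$, the quantity $\Lambda$ lies between one and four times its first term. Writing $\langle z\rangle=\min(z,1-z)$, we obtain by symmetry

$$\frac{(x-z)^2}{4(|x-z|+2\langle z\rangle)}\le J(x,z)\le2\min\Big\{|x-z|,\frac{(x-z)^2}{\langle z\rangle}\Big\}.\tag{6}$$

In particular,

$$|x-z|\ge\langle z\rangle/2\quad\Longrightarrow\quad|x-z|\le20\,J(x,z).\tag{7}$$

If $Z\in[0,1]$ has mean $z$, then

$$\mathbb EJ(Z,z)\le2\,\mathbb E|Z-z|\le4\langle z\rangle.\tag{8}$$

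Finally, $\ln w\le w-1$ gives $D(x\|z)\le\frac{(x-z)^2}{z(1-z)}$.

*Proof of Theorem 4.5, assuming Lemma 4.6.* We first check that

$$D(x\|z)\le40\,J(x,z)\ln(1/\langle z\rangle)\qquad\text{for }z\in(0,1).$$

By symmetry, take $z\le\frac12$. If $x\le2z$, then $D(x\|z)\le2(x-z)^2/z\le24J(x,z)$ by (6), and $24<40\ln2$. If $x>2z$, then $D(x\|z)\le x\ln(x/z)\le2(x-z)\ln(1/z)$, and (7) applies.

Let $j$ be the expectation of $J(\mu_{\sigma\tau},\mu_{S\tau})$ given Bob's signal and the transcript. By (8), $j\le4\langle\mu_{S\tau}\rangle$. So Bob's conditional KL error is at most $40j\ln(4/j)$, read as $0$ when $j=0$. This function is concave and increasing on $[0,1]$. Applying Lemma 4.6 to each rectangle gives $\mathbb Ej\le\min(C\epsilon,1)$, and Jensen's inequality proves the upper bound. Alice is handled symmetrically.

For optimality, let $Y$ be Bernoulli with mean $q=\epsilon/4$, and let Alice know $Y$. By (8) the experts $\epsilon$-agree at the start. Bob's error is the entropy of $Y$, which is at least $q\ln(1/q)$. ∎

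Lemma 4.6 needs a further idea. When $y$ is many times larger than $a$, the divergence $D(a+\lambda(y-a)\|a)$ is nearly linear in $\lambda$, so the gain in (4) disappears. Instead, we cancel the leading logarithms on the two sides of Claim 3.3, which uses $\gamma=1$. This shows that $y$ is at most a constant times $\max(a,b)$, unless one expert already expects substantial disagreement. In the remaining range, KL divergence behaves like a rescaled squared distance. The proof is in Appendix C.

## 5. Connections to Markets

Agreement protocols resemble markets, with trades playing the role of messages [FNW23, Section 5]. Models of markets commonly use Gaussian signals or mixed strategies, and either choice leads to the continuous setting. If such a market has two traders with substitutable signals and finitely many possible orders, Corollary 3.4 applies to its history of trades. The gap between the traders' valuations then measures, up to a constant, how much they could still gain by pooling their information. This does not require honest trading, only that each trader interprets the other's strategy correctly.

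We leave three questions open. The first is whether coins alone suffice when the signals have no joint density. The second is the rate for KL divergence with many outcomes.

The third concerns the weakest hypothesis for a linear rate. If squared error is at most a constant times squared disagreement on every rectangle, then on every rectangle the variance of $\mu_{\sigma\tau}$ is at most a constant times the sum of the variances of $\mu_{\sigma T}$ and $\mu_{S\tau}$. This condition is close in spirit to weak learning [CGG+26]. For continuous signals and real $Y$, is it also sufficient?

## References

[Aar05] S. Aaronson. The complexity of agreement. *STOC*, 2005.

[Aum76] R. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.

[BEHR26] M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.

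[BMDG05] A. Banerjee, S. Merugu, I. Dhillon, J. Ghosh. Clustering with Bregman divergences. *JMLR* 6, 2005.

[CGG+26] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: tractable information aggregation via agreement. arXiv:2504.06075.

[DWW51] A. Dvoretzky, A. Wald, J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics* 22, 1951.

[ES03] D. Endres, J. Schindelin. A new metric for probability distributions. *IEEE Transactions on Information Theory* 49, 2003.

[FM04] L. Forzani, D. Maldonado. Properties of the solutions to the Monge–Ampère equation. *Nonlinear Analysis* 57, 2004.

[FNW23] R. Frongillo, E. Neyman, B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023. Numbering follows the November 2021 version of arXiv:2111.03278.

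[Kin19] S. Kindermann. A note on the approximate symmetry of Bregman distances. *Journal of Convex Analysis* 26, 2019.

[KS23] Y. Kong, G. Schoenebeck. False consensus, information theory, and prediction markets. *ITCS*, 2023. Numbering follows arXiv:2206.02993.

[MW82] P. Milgrom, R. Weber. A theory of auctions and competitive bidding. *Econometrica* 50, 1982.

[MW85] P. Milgrom, R. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 1985.

[Ney24] E. Neyman. *Algorithmic Bayesian Epistemology*. PhD thesis, arXiv:2403.07949.

[Ost12] M. Ostrovsky. Information aggregation in dynamic markets with strategic traders. *Econometrica* 80, 2012.

[Top00] F. Topsøe. Some inequalities for information divergence and related measures of discrimination. *IEEE Transactions on Information Theory* 46, 2000.

## A. Details Omitted From Section 2

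*Proof of Proposition 2.4.* For squared distance, (2) says that

$$\mathcal V:=\operatorname{Var}(y)-\mathbb E\operatorname{Var}(y\mid\sigma)-\mathbb E\operatorname{Var}(y\mid\tau)\ge0$$

under the law conditioned on the rectangle. If $y=f(\sigma)+g(\tau)$, the subtracted terms are at most $\operatorname{Var}(g)$ and $\operatorname{Var}(f)$. Hence $\mathcal V\ge2\operatorname{Cov}(f,g)$. If the conditioned law has density $\rho$, then

$$\operatorname{Cov}(f,g)=\int_{\sigma>\sigma',\,\tau>\tau'}\big(f(\sigma)-f(\sigma')\big)\big(g(\tau)-g(\tau')\big)\big(\rho(\sigma,\tau)\rho(\sigma',\tau')-\rho(\sigma,\tau')\rho(\sigma',\tau)\big).\tag{9}$$

(i) The affiliation inequality survives restriction to a rectangle, so (9) is nonnegative.

(ii) Fix a rectangle, and let $\sigma>\sigma'$. By affiliation, the law of $\tau$ given $\sigma$ stochastically dominates its law given $\sigma'$. Hence $\mu_{\sigma T}-\mu_{\sigma'T}\ge\ell(\sigma-\sigma')$, and the right side of (2) is at least $\ell^2\operatorname{Var}(\sigma\mid S,T)$. The left side is at most $L^2\operatorname{Var}(\sigma\mid S,T)$. The same argument applies with the experts exchanged.

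(iii) Let the signal sets be $[m]$ and $[n]$. Let $\theta$ consist of a positive prior $(P_{ij})$ and a matrix $(y_{ij})$ with entries in $(0,1)$. After coins are added, a rectangle induces a law proportional to $s_it_jP_{ij}$, for some probability vectors $s$ and $t$. The corresponding value $\mathcal V_\theta(s,t)$ is a rational function whose denominators are positive, so it is smooth in $(\theta,s,t)$. It vanishes whenever $s$ or $t$ is a point mass.

Define $\theta_0$ by $P_{ij}\propto e^{ij}$ and $y_{ij}=(i+j)/(m+n+1)$. Let $s_k$ and $t_l$ be the largest coordinates of $s$ and $t$. By the discrete form of (9), there are constants $c,c'>0$ with

$$\mathcal V_{\theta_0}(s,t)\ge c\sum_{i>i'}s_is_{i'}\sum_{j>j'}t_jt_{j'}\ge c'(1-s_k)(1-t_l).$$

Now integrate the mixed derivative of $\mathcal V_\theta-\mathcal V_{\theta_0}$ along the segments from the point mass at $k$ to $s$ and from the point mass at $l$ to $t$. This gives

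$$|\mathcal V_\theta(s,t)-\mathcal V_{\theta_0}(s,t)|\le o(1)\,(1-s_k)(1-t_l)\qquad\text{as }\theta\to\theta_0,$$

uniformly in $s$ and $t$. So $\mathcal V_\theta\ge0$ for all $\theta$ near $\theta_0$.

(iv) Here (2) reads $I(Y;\sigma\mid\tau)\le I(Y;\sigma)$ on each rectangle. Conditional independence implies this inequality [KS23, Lemma 3.9], and it is preserved on rectangles. ∎

## B. Details Omitted From Section 3

*Proof of Claim 3.3.* Add a constant to $G$ so that $G\ge0$. Consider the cone of vectors $m(1,x)$, where $m\ge0$ and $x$ is in the domain of $G$. On this cone define

$$h(m(1,x))=mG(x),\qquad\Phi(Z,Z')=h(Z)+h(Z')-h(Z+Z').$$

The function $h$ is positively homogeneous, and it is continuous away from $0$. Jensen's inequality gives $h(\int Z)\le\int h(Z)$, and in particular $\Phi\ge0$. To handle the point $0$, we use the following observation.

(★) Suppose that $Z_n\to Z$ in the cone and $h(Z_n)\le H_n\to H$, where $H=0$ if $Z=0$. Then $h(Z_n)\to h(Z)$.

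In each application, $Z_n$ is an integral and $H_n$ is its Jensen bound.

Let $X(\sigma,\tau)=p(\sigma,\tau)(1,\mu_{\sigma\tau})$, and let $d\sigma$ and $d\tau$ denote the marginal laws. Both $X$ and $h(X)$ are integrable. For bounded measurable $s(\sigma),t(\tau)\ge0$, put

$$\mathcal L(s,t)=\int t\Big[\int s\,h(X)\,d\sigma-h\Big(\int sX\,d\sigma\Big)\Big]d\tau,$$

$$\mathcal R(s,t)=\int s\,h\Big(\int tX\,d\tau\Big)d\sigma-h\Big(\iint stX\,d\sigma\,d\tau\Big).$$

When $s$ and $t$ are indicators, these are the two sides of (2) multiplied by the probability of the rectangle. So $\mathcal L\le\gamma\mathcal R$ for indicators.

**Step 1: arbitrary weights.** Let $0\le s\le1$. Take a refining sequence of finite partitions that generates the Borel sets of Alice's signal space. Since there are no atoms, each cell $A$ of the $n$th partition has a subset of measure $\int_As\,d\sigma$. Let $S_n$ be the union of these subsets.

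If $f$ is integrable and $f_n$ is its conditional expectation on the $n$th partition, then

$$\Big|\int(\mathbf 1_{S_n}-s)f\,d\sigma\Big|=\Big|\int(\mathbf 1_{S_n}-s)(f-f_n)\,d\sigma\Big|\le\|f-f_n\|_1\to0.$$

For any bounded $t$, it follows that each of the four terms in $\mathcal L(\mathbf 1_{S_n},t)$ and $\mathcal R(\mathbf 1_{S_n},t)$ converges to its value at $(s,t)$. The two terms that are linear in $s$ converge directly. The other two converge by (★), together with domination by $\int h(X)\,d\sigma$ in the case of $\mathcal L$.

The same approximation works in $t$ with $s$ fixed. Applying the two in turn, and then rescaling, gives $\mathcal L(s,t)\le\gamma\mathcal R(s,t)$ for all bounded $s,t\ge0$.

**Step 2: two signals for Alice.** The map $\Psi(\sigma)=(X(\sigma,\cdot),h(X(\sigma,\cdot)))$ takes values in a separable $L^1$ space. Call $\sigma$ *regular* if $\Psi(\sigma)$ lies in the support of the law of $\Psi$ and $\int X(\sigma,\tau)\,d\tau=(1,\mu_\sigma)$. Almost every $\sigma$ is regular.

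Fix regular $\sigma,\sigma'$, numbers $w,w'>0$, and a bounded function $t\ge1$. Write $Z=X(\sigma,\cdot)$ and $Z'=X(\sigma',\cdot)$. Let $A_n$ and $A_n'$ be the preimages of the balls of radius $1/n$ around $\Psi(\sigma)$ and $\Psi(\sigma')$. Both have positive measure, so we may set

$$s_n=w\frac{\mathbf 1_{A_n}}{\mathbb P(A_n)}+w'\frac{\mathbf 1_{A_n'}}{\mathbb P(A_n')}.$$

The integral of $s_n\Psi$ converges to $w\Psi(\sigma)+w'\Psi(\sigma')$ in $L^1$, and hence almost everywhere along a subsequence. By (★), the nonnegative bracket in $\mathcal L(s_n,t)$ then converges almost everywhere to $\Phi(wZ,w'Z')$.

The vectors $\int tZ\,d\tau$ and $\int tZ'\,d\tau$ are nonzero because $t\ge1$. So $h$ is continuous at them and at their weighted sum, and we may pass to the limit in $\mathcal R(s_n,t)$. Fatou's lemma yields

$$\int t\,\Phi(wZ,w'Z')\,d\tau\le\gamma\,\Phi\Big(w\int tZ\,d\tau,\ w'\int tZ'\,d\tau\Big).\tag{10}$$

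**Step 3: extra weight on one signal for Bob.** For almost every $\tau$, the point $(Z(\tau),Z'(\tau))$ lies in the support of the law of $(Z,Z')$. Fix such a $\tau$ with $p,p'>0$. Let $B_n$ be the preimage of the ball of radius $1/n$ around this point.

Apply (10) with $t=1+\kappa\mathbf 1_{B_n}/\mathbb P(B_n)$. On the left, discard the nonnegative contribution of the constant $1$. Letting $n\to\infty$, continuity gives

$$\Phi\big(w\kappa p(1,y),\ w'\kappa p'(1,y')\big)\le\gamma\,\Phi\big(w(1+\kappa p)(1,a_\kappa),\ w'(1+\kappa p')(1,a'_\kappa)\big).$$

With $w=1/(1+\kappa p)$ and $w'=W/(1+\kappa p')$, this becomes

$$\Phi\big(\lambda(1,y),\,W\lambda'(1,y')\big)\le\gamma\,\Phi\big((1,a_\kappa),\,W(1,a'_\kappa)\big)\qquad\text{for all }\kappa,W>0.\tag{11}$$

Condition (11) is measurable in $(\sigma,\sigma',\tau)$, since it suffices to check rational $\kappa$ and $W$. The law of this triple is $pp'\,d\sigma\,d\sigma'\,d\tau$, so (11) holds almost surely.

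Finally, for $m,W>0$ and $\xi=m/(m+W)$,

$$\Phi\big(m(1,x),W(1,z)\big)=m\Big[G(x)-G(z)-\frac{G(z+\xi(x-z))-G(z)}{\xi}\Big].$$

This tends to $m\,D(x\|z)$ as $W\to\infty$, including when $z$ is an endpoint. Taking this limit in (11) proves the first inequality of the claim. Exchanging $\sigma$ and $\sigma'$ proves the second. ∎

## C. Details Omitted From Section 4

*Proof of Lemma 4.6.* Let $\epsilon=\mathbb EJ(a,b)$. All implied constants are absolute.

Call $\tau$ *calm* if $\mathbb E[J(a,b)\mid\tau]<\langle b\rangle/160$, and call $\sigma$ calm if $\mathbb E[J(a,b)\mid\sigma]<\langle a\rangle/160$. Let $N$ be the event that at least one signal is not calm. Let $F$ be the event that $|a-b|>\langle b\rangle/2$. By (7),

$$\langle b\rangle/2<|a-b|\le20\,J(a,b)\qquad\text{on }F.\tag{12}$$

In particular, $\mathbb P(F\mid\tau)\le\frac14$ when $\tau$ is calm. We use the following claim, which we prove at the end.

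**Claim C.1.** There is an absolute constant $L\ge2$ such that, almost surely, if $\tau$ is calm, $b\le\frac12$ and $a\le2b$, then $y\le Lb$.

By symmetry, the claim also holds with the experts exchanged, and with $Y$ replaced by $1-Y$. We bound the expectation of $J(y,b)$ on three events that together cover the probability space.

**Case 1: the event $N$.** If $\tau$ is not calm, then (8) gives

$$\mathbb E[J(y,b)\mid\tau]\le4\langle b\rangle\le640\,\mathbb E[J(a,b)\mid\tau].$$

The same argument bounds $\mathbb E[J(y,a)\mid\sigma]$ when $\sigma$ is not calm. Since $\sqrt J$ is a metric [ES03], we have $J(y,b)\le2J(y,a)+2J(a,b)$. Therefore $\mathbb E[J(y,b)\mathbf 1_N]=O(\epsilon)$.

**Case 2: the event $F$.** We prove that

$$\mathbb E\big[|y-b|\mathbf 1_F\big]=O(\epsilon),\tag{13}$$

which suffices by (6). On $F\cap N$, (7) and (12) give $|y-b|\le20J(y,b)+20J(a,b)$, and Case 1 applies.

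On $F\setminus N$, assume by symmetry that $b\le\frac12$. We check that $y\le L\max(a,b)$. If $a\le2b$, this follows from Claim C.1. If $2b<a\le\frac12$, it follows from the claim with the experts exchanged. If $a>\frac12$, it holds because $y\le1$. By (12), we conclude that $|y-b|\le L(b+|a-b|)\le60L\,J(a,b)$. This proves (13).

**Case 3: $\tau$ is calm and $F$ does not occur.** Fix a calm $\tau$, and assume by symmetry that $0<b\le\frac12$. Let $\mathbb E_*$ denote expectation given $\tau$ and given that $F$ fails for both $\sigma$ and $\sigma'$. The two signals remain independent and identically distributed. We have $a,a'\in[b/2,3b/2]$, and $y,y'\le Lb$ by Claim C.1.

Set $\eta=1/(512L)$, and choose $\kappa$ with $\max(\lambda,\lambda')=\eta$. Since $G''(x)\ge1/x$, the divergence between $y$ and $y'$ in either order is at least $(y-y')^2/(2Lb)$. Both $a_\kappa$ and $a'_\kappa$ lie in $[b/4,7/8]$, so the divergence between them in either order is at most $32(a_\kappa-a'_\kappa)^2/b$. Also $|a_\kappa-b|\le|a-b|+\eta|y-b|$, and likewise with primes. Claim 3.3 therefore gives

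$$\eta(y-y')^2\le256L\big[(a-b)^2+(a'-b)^2+\eta^2(y-b)^2+\eta^2(y'-b)^2\big].$$

Taking expectations, $\operatorname{Var}_*(y)\le O(1)\,\mathbb E_*(a-b)^2+\frac12\mathbb E_*(y-b)^2$. It follows that

$$\mathbb E_*(y-b)^2\le O(1)\,\mathbb E_*(a-b)^2+2(\mathbb E_*y-b)^2.\tag{14}$$

Off $F$, (6) gives $(a-b)^2\le10b\,J(a,b)$. For the last term of (14), let $\nu=\mathbb E[|y-b|\mathbf 1_F\mid\tau]$, which is at most $2b$ by (8). Since $\mathbb E[y-b\mid\tau]=0$ and $\mathbb P(F^c\mid\tau)\ge\frac34$, we have $|\mathbb E_*y-b|\le\frac43\nu$. Hence $(\mathbb E_*y-b)^2\le4b\nu$. Combining these bounds with (14) and $J(y,b)\le2(y-b)^2/b$ gives

$$\mathbb E[J(y,b)\mathbf 1_{F^c}\mid\tau]=O\big(\mathbb E[J(a,b)\mid\tau]+\nu\big).$$

Integrating over calm $\tau$ and using (13) bounds this case by $O(\epsilon)$ as well. ∎

*Proof of Claim C.1.* Calmness implies $b>0$. Given $\sigma$ and a calm $\tau$, we have $a'\in[b/2,3b/2]$ with probability at least $\frac34$. By Markov's inequality, $y'\le2b$ with probability at least $\frac12$. So almost surely there is a $\sigma'$ that has both properties and satisfies the conclusion of Claim 3.3. Fix one.

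Let $r=y/b$, and suppose that $r\ge8$. We derive a contradiction once $r$ exceeds an absolute constant. Below, $o(1)$ denotes a quantity bounded in absolute value by a function of $r$ alone that tends to $0$ as $r\to\infty$.

First, $a\ge a'$. Otherwise $a_\kappa-a'_\kappa$ is negative for small $\kappa$ and tends to $y-y'>0$ as $\kappa\to\infty$. It then vanishes for some $\kappa$, and Claim 3.3 forces $y=y'$.

Set $\eta=\frac1{32}$, choose $\kappa$ with $\max(\lambda,\lambda')=\eta$, and let $m=2b+\lambda y$. Then

$$b/4\le a'_\kappa\le2b,\qquad b/2\le a_\kappa\le m\le\tfrac12.$$

Let $D_0(x\|z)=x\ln(x/z)-x+z$, so that $D(x\|z)=D_0(x\|z)+D_0(1-x\|1-z)$. We have $0\le D_0(x\|z)\le(x-z)^2/z$. Hence $D\ge D_0$ always, and $D(x\|z)\le D_0(x\|z)+2(x-z)^2$ when $z\le\frac12$. Also, $D_0$ decreases when either argument moves toward the other.

**Case 1: $\lambda\ge\eta/4$.** The first inequality of Claim 3.3 gives

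$$\lambda y\big(\ln(r/2)-1\big)\le\lambda D_0(y\|2b)\le D(a_\kappa\|a'_\kappa)\le m\ln(4m/b)+2b+2m^2.$$

Write $m=\lambda y(1+\xi)$, where $\xi=2/(\lambda r)\le256/r$. Dividing by $\lambda y$,

$$\ln r-\ln2-1\le(1+\xi)\ln\big(4\eta r(1+\xi)\big)+\xi+2\eta(1+\xi)^2=\ln r-\ln8+\tfrac1{16}+o(1).$$

This says that $\ln4\le\frac{17}{16}+o(1)$, which is false for large $r$.

**Case 2: $\lambda<\eta/4$.** Now $\lambda'=\eta$, and the second inequality of Claim 3.3 gives

$$\eta\big(y-2b-2b\ln(r/2)\big)=\eta D_0(2b\|y)\le D(a'_\kappa\|a_\kappa)\le2b\ln4+m+2m^2.$$

Here $m\le2b+\eta y/4$. Dividing by $\eta y$ gives $1\le\frac14+\frac\eta8+o(1)$, which is again false for large $r$. ∎
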